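# The Deployment Cost of Statistical Inference under Performativity: Exact Limits in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A retraining loop that shapes its own data can be examined only by deploying models. Existing confidence regions for its iterates fix the parameter dimension $d$ and, when the response to deployment is unknown, spend $d$ extra deployments per round. We determine how many deployments are necessary and what each additional one is worth. Suppose that each round provides $n$ observations and that $d\approx n^\omega$ with $0<\omega<1$. Let $q$ be the least integer with $(d/n)^q=o(n^{-1/2})$. With $k$ deployments per round, the minimax error for a linear functional of a fixed-round iterate is $n^{-1/2}+(d/n)^k$. This holds for repeated gradient descent and, up to a logarithmic factor, for repeated risk minimization. Additional smoothness does not improve it. For both algorithms we also find the exact minimax length of honest confidence intervals, in units of the oracle standard error. It is the length of Student's interval with $k-q$ degrees of freedom, and it is infinite if $k\le q$. The lower bounds cover every adaptive perturbation scheme. They are attained by running $k$ copies of the loop with unequal batch sizes, without estimating a score, Hessian or Jacobian. For self-evolving systems with a known and bounded likelihood ratio, one deployment per round suffices.

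## 1 Introduction

A predictor is *performative* when deploying it changes the data on which it will be retrained (Perdomo et al., 2020). Examples include credit rules, targeted interventions, and language models that select their own training data. The distribution $\mathcal D(\theta)$ induced by a parameter $\theta$ is observed only if $\theta$ is deployed, and a deployment usually costs far more than an additional observation.

Gao et al. (2026), building on Li et al. (2025), developed inference for such loops when the number of rounds is fixed and the sample size $n$ per round grows. They prove central limit theorems for repeated risk minimization (RRM) and repeated gradient descent (RGD), with a covariance that carries error from each round into the next. Their dimension $d$ is fixed. When the response is unknown, they estimate the covariance using $d$ perturbed deployments per round and a correctly specified score model. For a large predictor this is out of reach, which leaves a basic question: *how many deployments does valid inference require, and how accurate can it be with a given number?*

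We answer this question for every growth rate $d=\lceil n^\omega\rceil$ with $0<\omega<1$. The answer is governed by

$$
q:=\Big\lfloor\frac1{2(1-\omega)}\Big\rfloor+1 .
\tag{1}
$$

Thus $q=1$ for $\omega<1/2$, $q=2$ for $1/2\le\omega<3/4$, and $q=3$ for $3/4\le\omega<5/6$.

The obstruction comes from the feedback itself. The next population iterate depends on the response to the current one, but the current one is unknown and cannot be deployed. Every deployment misses it by a squared distance of order at least $d/n$. A response that varies with this squared distance must be extrapolated to zero, and each deployment supplies just one interpolation node. The extrapolation uses up $q$ deployments. Only the remaining ones can reveal the size of the propagated uncertainty.

**Our contributions.**

1. **The minimax rate for every deployment budget.** With $k$ deployments per round, no procedure has error below order $n^{-1/2}+(d/n)^k$ (Theorem 4.1). The bound holds for contractive loops with arbitrarily many bounded derivatives, and it persists if the deployments are made one at a time. In particular, every method that deploys one model per round loses the root-$n$ rate once $\omega>1/2$.

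2. **The exact minimax length of confidence intervals.** Over all adaptive designs, the optimal length is that of Student's interval with $k-q$ degrees of freedom (Theorem 4.2). Hence $q+1$ deployments per round are necessary and sufficient for intervals on the scale of the true standard error.

3. **A procedure that attains these limits.** It runs $k$ independent copies of the loop and regresses their outputs on powers of the inverse batch size (Section 3). It also gives intervals for the performative stable point without bias enlargement. When the likelihood ratio is known and bounded, all copies but one can be simulated.

### 1.1 Related Work

**Inference in performativity.** Cutler et al. (2024) prove asymptotic normality and local minimax optimality for averaged stochastic approximation, and they raise the trade-off between samples and deployments as a question. Zhang et al. (2026) establish efficiency of fixed-round retraining estimators. Both work in fixed dimension. Farina and Perdomo (2026) bound the number of deployments needed to compute stable mixtures, which is an optimization problem.

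**Bias reduction in high dimensions.** A *known* $s$-smooth functional of a $d$-dimensional parameter has minimax error $n^{-1/2}+(d/n)^{s/2}$ in standard models (Koltchinskii and Zhilova, 2021; Koltchinskii and Li, 2023). There, enough smoothness restores the root-$n$ rate for every $\omega<1$. Lin et al. (2024) show that the jackknife takes Z-estimators beyond $d\approx\sqrt n$. In our problem the functional is unknown and each evaluation is a deployment. Our upper bounds combine two established ideas: extrapolation across sample sizes (Quenouille, 1956; Koltchinskii, 2022) and weak error expansions (Talay and Tubaro, 1990; Dieuleveut et al., 2020). The main new assertion is that no deployment strategy improves on them.

**Intervals from few runs.** Student intervals based on batches are classical (Schmeiser, 1982; Ibragimov and Müller, 2010). The closest optimality result is due to He and Lam (2024). They show that such intervals are shortest among homogeneous, asymptotically unbiased intervals built from jointly asymptotically normal model runs. We allow arbitrary intervals and adaptive deployments, and the bias of each run may exceed its standard error. Our lower bounds borrow the hidden chains of parallel oracle complexity (Nemirovski, 1994) and the diffuse priors of the Hunt–Stein argument.

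## 2 Background and Setup

### 2.1 Repeated Risk Minimization and Repeated Gradient Descent

Let $\ell(z;\vartheta)$ be a known loss and $\mathcal D$ an unknown distribution map on $\mathbb R^d$. For $Z\sim\mathcal D(\theta)$, write

$$
S(\theta,\vartheta)=\mathbb E\nabla\ell(Z;\vartheta),\qquad H=\nabla_\vartheta S,\qquad \xi=\nabla\ell(Z;\vartheta)-S(\theta,\vartheta),\qquad \Omega(\theta,\vartheta)=\mathbb E\,\xi\xi^\top .
$$

We take $S(\theta,\cdot)$ to be the gradient of the risk, so $H$ is symmetric. From a known $\theta_0$, the population loop is $\theta_{t+1}=F(\theta_t)$, where

$$
F(\theta)=\arg\min_\vartheta\mathbb E_{Z\sim\mathcal D(\theta)}\ell(Z;\vartheta)\quad\text{(RRM)},\qquad F(\theta)=\theta-\alpha S(\theta,\theta)\quad\text{(RGD)}.
$$

A fixed point of $F$ is a performative stable point $\theta_{\rm PS}$.

Fix a horizon $T\ge2$ and a known unit vector $a$. The target is $\psi=a^\top\theta_T$. The covariance recursion of Gao et al. (2026) is

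$$
V_0=0,\qquad V_{t+1}=\nabla F(\theta_t)V_t\nabla F(\theta_t)^\top+\Sigma_t .
\tag{2}
$$

Here $\Sigma_t=H^{-1}\Omega H^{-1}$ evaluated at $(\theta_t,\theta_{t+1})$ for RRM, and $\Sigma_t=\alpha^2\Omega(\theta_t,\theta_t)$ for RGD. We put $\sigma^2=a^\top V_Ta$ and call $\sigma/\sqrt n$ the *oracle standard error*.

### 2.2 Deployment Designs

Deploying $\theta$ returns fresh i.i.d. observations from $\mathcal D(\theta)$. All designs may be randomized.

A **$k$-arm design** has rounds $t=0,\dots,T-1$. In each round it uses all earlier data to choose $k$ parameters, together with batch sizes that sum to at most $n$. Ordinary retraining has one arm, and coordinatewise policy perturbation has $d+1$.

A **sequential design with budget $K$** opens with any fixed number of deployments chosen without data. It then makes $K$ more deployments, each chosen after seeing all earlier observations. Every deployment may return up to $n$ observations. A $k$-arm design is a special case with $K=k(T-1)$.

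### 2.3 Assumptions and Notation

Multilinear maps carry their operator norms, and $|f|_s=\max_{1\le i\le s}\sup_x\|\nabla^if(x)\|$. Fix an even integer $s\ge4$ and constants $\gamma\in(0,1]$ and $L$.

**Assumption 2.1.** The following hold for all $(\theta,\vartheta)$.

(a) *(Smoothness and strong convexity.)* $S$ is $C^s$, $|S|_s\le L$, $H\succeq\gamma I$, and $\|S(\theta_0,\theta_0)\|\le L$.

(b) *(Gradient noise.)* $\mathbb E\|\xi\|^s\le Ld^{s/2}$, $\mathbb E(v^\top\xi)^4\le L$ for unit $v$, and $\Omega$ is $L$-Lipschitz.

(c) *(Smooth moments.)* For $2\le b\le s$ and every $b$-linear form $A$ with $\|A\|\le1$, the function $(\theta,\vartheta)\mapsto\mathbb EA[\xi,\dots,\xi]$ is $C^s$ and has $|\cdot|_s\le Ld^{b/2}$.

These conditions ask for more derivatives than the fixed-dimensional theory, but they involve no density or score model. The next proposition covers the intervention and routing models of Gao et al. (2026) with $d$ sub-Gaussian features.

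**Proposition 2.2.** Let $Z=(X,W)$ and $\|\theta_0\|\le C_0$, and suppose the following.

- The law of $X\in\mathbb R^d$ is free of $\theta$, and $\mathbb E|v^\top X|^{2s}\le C_0$ for unit $v$.
- Given $X$, the variable $W$ has density $w(W\mid X,u)$ at $u=\theta^\top X$ relative to a fixed probability kernel. Its $u$-derivatives of orders $0,\dots,s$ are continuous and bounded by $C_0$.
- The loss is $\varrho(Z,\vartheta^\top X)+\gamma\|\vartheta\|^2/2$, where $\varrho(Z,\cdot)$ is convex with continuous derivatives of orders $1,\dots,s+1$ bounded by $C_0$.

Then Assumption 2.1 holds with $L$ independent of $d$.

**Notation.** Let $\mathcal P_n$ be the class of problems satisfying Assumption 2.1 with $d=\lceil n^\omega\rceil$. Let $\mathcal P_n^+$ be the subclass with $\sigma\ge1/\log n$. The quantities $\omega,T,k,K,s,\alpha,\gamma,L$ are fixed, $n$ is large, and $L$ exceeds a constant $L_0(s,T,\alpha)$. Constants $c,C>0$ do not depend on $n$ or on the problem. We write $|I|$ for the length of an interval and $\bar\Phi$ for the standard normal tail.

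## 3 Statistical Inference from Replicated Loops

### 3.1 Central Limit Theorem with Bias Expansion

A *run with batch size $m$* starts at $\theta_0$. In each round it deploys its current parameter $\theta$ and draws $m$ observations. For RGD it takes the empirical gradient step.

For RRM we retrain by averaged stochastic gradient descent. Put $M_0=\lceil\log^2n\rceil$ and $M=M_0^3$, and split the batch into $M$ equal parts. Start from $\vartheta_0=\theta$. Obtain $\vartheta_{i+1}$ from $\vartheta_i$ by a gradient step of size $1/L$ on part $i$. The next deployed parameter is the average of $\vartheta_{M_0},\dots,\vartheta_{M-1}$. These inner steps need no deployments. Batch sizes are always multiples of $M$, with $M=1$ for RGD.

Let $Y(m)=a^\top\widehat\theta_T$ be the output of a run. Put $\Lambda_n=1$ for RGD and $\Lambda_n=(\log n)^C$ for RRM.

**Theorem 3.1 (Expansion of one run).** Let $1\le r\le s/2$. For every problem in $\mathcal P_n$ there are numbers $b_1,\dots,b_{r-1}$, not depending on $m$, such that for $n/\log^2n\le m\le n$,

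$$
Y(m)=\psi+\sum_{i=1}^{r-1}\frac{b_i}{m^i}+N+\mathcal E,\qquad \|\mathcal E\|_{L^2}\le C\Lambda_n\Big\{\Big(\frac dm\Big)^r+\frac{\sqrt d}m\Big\}.
$$

Here $\mathbb EN=0$ and $m\,\mathbb EN^2=\sigma^2+O(\log^{-4}n)$. Uniformly over $\mathcal P_n^+$, $\sqrt m\,N/\sigma\xrightarrow{d}\mathcal N(0,1)$.

The recursion (2) therefore gives the correct variance for every $\omega<1$. What changes in high dimensions is the centering.

### 3.2 Confidence Intervals

Let $k\ge q$. Make $k$ independent runs. For $i\ge2$ take $m_i=(i-1)m_*$ with $m_*\sim n/\log n$, and give the remaining observations to the first run.

Regress $Y_i=Y(m_i)$ on $(1,m_i^{-1},\dots,m_i^{-(q-1)})$ by least squares with weights $m_i$. Write the fitted intercept as $\widehat\psi=\sum_iw_iY_i$ and the fitted values as $\widehat Y_i$. If $\nu:=k-q\ge1$, set

$$
n_{\rm eff}=\Big(\sum_i\frac{w_i^2}{m_i}\Big)^{-1},\qquad \widehat\sigma^2=\frac1\nu\sum_im_i(Y_i-\widehat Y_i)^2,\qquad \widehat I=\Big[\widehat\psi\pm t_{\nu,1-\delta/2}\frac{\widehat\sigma}{\sqrt{n_{\rm eff}}}\Big].
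$$

With $Q=(\chi^2_\nu/\nu)^{1/2}$, the normalized expected length of Student's interval is

$$
\kappa_\nu:=2\,t_{\nu,1-\delta/2}\,\mathbb EQ .
$$

**Theorem 3.2.** Let $s\ge2q$. The following hold uniformly over $\mathcal P_n^+$. If $k\ge q$, then $\sqrt n(\widehat\psi-\psi)/\sigma\xrightarrow{d}\mathcal N(0,1)$. If $k>q$, then

$$
\mathbb P(\psi\in\widehat I)\to1-\delta,\qquad \frac{\sqrt n}\sigma\,\mathbb E|\widehat I|\to\kappa_{k-q}.
$$

The additional arms receive a vanishing fraction of the data, and the estimator attains the oracle standard error.

## 4 Optimality over All Deployment Designs

### 4.1 The Minimax Rate

**Theorem 4.1.** Let $k=\lfloor K/(T-1)\rfloor$. For RRM and for RGD, every sequential design with budget $K$ and every estimator $\widetilde\psi$ satisfy

$$
\sup_{\mathcal P_n}\mathbb P\Big(|\widetilde\psi-\psi|\ge c\big\{n^{-1/2}+(d/n)^k\big\}\Big)\ge\frac12 .
$$

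Conversely, if $1\le k\le s/2$, some $k$-arm design has root mean squared error at most $C\{n^{-1/2}+\Lambda_n(d/n)^k\}$ on $\mathcal P_n$.

The lower bound holds for every $s$, however large. Away from the boundary exponents $\omega=1-1/(2j)$, root-$n$ estimation requires exactly $1+q(T-1)$ deployments, since the runs can share the first one. Ordinary retraining is a one-arm design, so for $\omega>1/2$ no covariance estimate can turn its output into a uniformly valid root-$n$ interval.

### 4.2 The Exact Minimax Length

A sequence of intervals $I$ is *honest* if $\liminf_n\inf_{\mathcal P_n^+}\mathbb P(\psi\in I)\ge1-\delta$. The following is our main result.

**Theorem 4.2.** Let $0<\omega<1$, $T\ge2$, $k\ge1$, $0<\delta<1$ and $s\ge2q$. For RRM and for RGD,

$$
\inf\ \limsup_{n\to\infty}\ \sup_{\mathcal P_n^+}\ \frac{\sqrt n}\sigma\,\mathbb E|I|\ =\ \begin{cases}\kappa_{k-q},&k>q,\\ \infty,&k\le q,\end{cases}
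$$

where the infimum is over all sequences of $k$-arm designs and honest intervals. The lower bound also holds with $\liminf$ in place of $\limsup$.

Both lower bounds use only squared loss, Gaussian observations with known covariance, and maps $F$ that are $\frac12$-Lipschitz.

At the 95% level, the optimal length relative to the oracle Gaussian interval is as follows.

| Spare arms $k-q$ | $\le0$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|---|
| Relative length | $\infty$ | 5.17 | 1.95 | 1.50 | 1.25 | 1.11 |

The floor $1/\log n$ in $\mathcal P_n^+$ expresses that the scale of $\sigma$ is not known in advance, and the lower bound uses this. With $k=q$ one can still build a root-$n$ interval from a worst-case bound on $\sigma$, but no honest interval tracks the actual standard error.

### 4.3 Confidence Intervals for the Performative Stable Point

**Corollary 4.3.** Let $s\ge2q$.

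(a) Restrict $\mathcal P_n^+$ to contractive loops with $\|\theta_T-\theta_{\rm PS}\|\le n^{-1/2}/\log^2n$. Then Theorem 4.2 holds for the target $a^\top\theta_{\rm PS}$.

(b) For RGD, let $k>q$ and $T=\lceil\log^2n\rceil$. Suppose $F$ is $\rho$-Lipschitz for a fixed $\rho<1$. Then $\mathbb P(a^\top\theta_{\rm PS}\in\widehat I)\to1-\delta$, uniformly over such problems in $\mathcal P_n^+$.

The interval in (b) uses neither $\rho$ nor a bound on $\|\theta_0-\theta_{\rm PS}\|$.

### 4.4 Self-Evolving Systems

A system that generates its own supervision often knows how its parameter affects the data. In the Best-of-$N$ router of Gao et al. (2026), for example, the likelihood ratio between two deployments is a bounded product of routing-probability ratios. This knowledge removes the barrier.

**Corollary 4.4.** Let $s\ge2q$. Restrict $\mathcal P_n^+$ to problems in which every ratio $d\mathcal D(\theta')/d\mathcal D(\theta)$ is known and bounded by a constant $B$. For every $\nu\ge1$, some one-arm design gives honest intervals with $\sqrt n\,\mathbb E|I|/\sigma\to\kappa_\nu$.

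As $\nu\to\infty$, $\kappa_\nu$ tends to the oracle Gaussian length. One deployment per round thus comes arbitrarily close to the oracle in such systems, whereas its minimax length under unknown policy feedback is infinite.

## 5 Conclusion

For a fixed horizon, $q$ deployments per round are needed to remove the bias of a performative loop, and each further deployment is worth one degree of freedom. Independent replication achieves this, and no adaptive perturbation scheme does better.

The results are asymptotic and concern one linear functional at a time. For RRM, the upper bounds are proved for the solver of Section 3.1 and not for the exact empirical minimizer. We do not claim that Corollary 4.3(b) is optimal when the horizon grows.

## Appendix A Theoretical Details

### A.1 Preparation Lemma

**Lemma A.1.** Let $1\le r\le s/2$. On a Euclidean space, consider

$$
x_{j+1}=F_j(x_j),\qquad \widehat x_{j+1}=F_j(\widehat x_j)+\bar\xi_j,\qquad 0\le j<J,\qquad \widehat x_0=x_0 .
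$$

Given the past, $\bar\xi_j$ averages $m\ge d$ i.i.d. centered vectors. Their law depends only on $j$ and the state $\widehat x_j$, has covariance $\Omega_j(\widehat x_j)$, and satisfies Assumption 2.1(b,c) as a function of the state. Suppose that $|F_j|_s\le C$ and that every $F_{j,l}=F_{l-1}\circ\cdots\circ F_j$ is $C$-Lipschitz. For a unit vector $a$, put

$$
g_j=\nabla F_{j,J}(x_j)^\top a,\qquad N=\sum_jg_{j+1}^\top\bar\xi_j,\qquad v^2=\sum_jg_{j+1}^\top\Omega_j(x_j)g_{j+1}.
$$

Then, with numbers $b_i$ not depending on $m$,

$$
\Big\|a^\top(\widehat x_J-x_J)-\sum_{i=1}^{r-1}b_im^{-i}-N\Big\|_{L^2}\le CJ^C\big\{(d/m)^r+\sqrt d/m\big\}.
$$

Moreover, $N$ is a martingale in the individual observations. Its predictable variation satisfies $\mathbb E|m\langle N\rangle-v^2|\le CJ^2\sqrt{d/m}$, and the fourth moments of its increments sum to at most $CJm^{-3}$. The constants do not depend on $J$, $m$ or $d$.

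*Proof.* **Step 1: the flow.** We have $|F_{j,l}|_s\le CJ^C$. Indeed, for $i\ge2$ the chain rule gives

$$
\nabla^iF_{j,l+1}=\nabla F_l\,\nabla^iF_{j,l}+E_l,
$$

where $\|E_l\|$ is bounded by a polynomial in $|F_{j,l}|_{i-1}$. Solving this linear recursion writes $\nabla^iF_{j,l}$ as a sum of at most $J$ terms $\nabla F_{l'+1,l}E_{l'}$. The Lipschitz hypothesis and induction on $i$ prove the claim.

Telescoping through the flow also gives

$$
\|\widehat x_j-x_j\|_{L^2}\le C\sum_{l<j}\|\bar\xi_l\|_{L^2}\le CJ\sqrt{d/m}.
\tag{3}
$$

Together with $\|g_j\|\le C$ and Assumption 2.1(b), this proves the assertions about the martingale $N$.

**Step 2: one transition.** Fix $j$ and the state $x$. For an $l$-linear form $A$ with $l\le s$, grouping equal sample indices gives

$$
\mathbb EA[\bar\xi,\dots,\bar\xi]=\sum_\pi\frac{m(m-1)\cdots(m-|\pi|+1)}{m^l}\Big\langle A,\bigotimes_{B\in\pi}\mathbb E\xi^{\otimes B}\Big\rangle .
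\tag{4}
$$

The sum runs over partitions of $\{1,\dots,l\}$ without singletons. Thus $|\pi|\le l/2$, and only powers $m^{-i}$ with $i\ge l/2$ occur.

Give tensors the projective norm, which is dual to the operator norm of multilinear forms and is submultiplicative under tensor products. By Assumption 2.1(b,c), the tensor product in (4) has norm at most $Cd^{l/2}$. So do its derivatives in unit directions up to order $s$. In particular, $\mathbb E\|\bar\xi\|^{2e}\le C(d/m)^e$ for $1\le e\le r$.

Let $P_jf(x)=\mathbb Ef(F_j(x)+\bar\xi)$. Expand $f$ to order $2e-1$ and collect powers of $m$ using (4). This yields

$$
P_jf=f\circ F_j+\sum_{i=1}^{e-1}m^{-i}A_{j,i}f+O\big(|f|_{2e}(d/m)^e\big).
\tag{5}
$$

The linear operator $A_{j,i}$ involves only derivatives of $f$ of orders $2,\dots,2i$, and it does not depend on $m$ or $e$. By the Leibniz rule,

$$
|A_{j,i}f|_l\le Cd^i|f|_{l+2i}\qquad(l\ge1,\ l+2i\le s).
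\tag{6}
$$

**Step 3: the backward equation.** Set $u_{J,0}(x)=a^\top x$ and $u_{J,i}=0$ for $1\le i<r$. Define

$$
u_{j,i}=u_{j+1,i}\circ F_j+\sum_{l=1}^iA_{j,l}u_{j+1,i-l}.
$$

Then $u_{j,0}=a^\top F_{j,J}$. For $i\ge1$, the function $u_{j,i}$ is a sum of at most $rJ$ terms $(A_{j',l}u_{j'+1,i-l})\circ F_{j,j'}$. Step 1, (6) and induction on $i$ give $|u_{j,i}|_{2r-2i}\le CJ^Cd^i$.

Let $u_j=\sum_{i<r}m^{-i}u_{j,i}$. Applying (5) to $u_{j+1,i}$ with $e=r-i$, we obtain, uniformly in the state,

$$
|P_ju_{j+1}-u_j|\le CJ^C(d/m)^r,\qquad |u_j|_2\le CJ^C,\qquad \|\nabla u_j-\nabla u_{j,0}\|\le CJ^Cd/m .
\tag{7}
$$

With $b_i=u_{0,i}(x_0)$, telescoping gives

$$
a^\top(\widehat x_J-x_J)=\sum_{i=1}^{r-1}b_im^{-i}+\sum_j\big\{u_{j+1}(\widehat x_{j+1})-P_ju_{j+1}(\widehat x_j)\big\}+O\big(J^C(d/m)^r\big).
\tag{8}
$$

**Step 4: linearization.** Condition on the past at step $j$. Write $u=u_{j+1}$, $y=F_j(\widehat x_j)$, and $\rho(z)=u(y+z)-u(y)-\nabla u(y)^\top z$. Let $\bar\xi^{(i)}=\bar\xi-\xi_i/m$, which is independent of $\xi_i$. Then

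$$
|\rho(\bar\xi)-\rho(\bar\xi^{(i)})|\le\frac{|\nabla\rho(\bar\xi^{(i)})^\top\xi_i|}m+|u|_2\frac{\|\xi_i\|^2}{m^2},\qquad \|\nabla\rho(z)\|\le|u|_2\|z\| .
$$

The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives

$$
\operatorname{Var}\rho(\bar\xi)\le\sum_i\mathbb E\{\rho(\bar\xi)-\rho(\bar\xi^{(i)})\}^2\le C|u|_2^2\Big(\frac d{m^2}+\frac{d^2}{m^3}\Big).
$$

So the $j$th increment in (8) equals $\nabla u(y)^\top\bar\xi_j$ up to $CJ^C\sqrt d/m$ in $L^2$. By (3) and (7), $\|\nabla u(y)-g_{j+1}\|_{L^2}\le CJ^C\sqrt{d/m}$. Replacing $\nabla u(y)$ by $g_{j+1}$ therefore costs another $CJ^C\sqrt d/m$. Summing over $j$ completes the proof. ∎

### A.2 Proof of Theorem 3.1

**RGD.** Apply Lemma A.1 with $J=T$, $F_j=F$ and noise $-\alpha\xi$. By (2), $v^2=\sigma^2$.

**RRM.** Use the state $(\theta,\vartheta,\bar\vartheta)$, started at $(\theta_0,\theta_0,0)$. Without noise, inner step $i$ is

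$$
(\theta,\vartheta,\bar\vartheta)\mapsto\Big(\theta,\ \vartheta-\frac{S(\theta,\vartheta)}L,\ \bar\vartheta+\frac{\mathbf 1\{i\ge M_0\}}{M-M_0}\vartheta\Big).
$$

Each round ends with the noiseless step $(\theta,\vartheta,\bar\vartheta)\mapsto(\bar\vartheta,\bar\vartheta,0)$.

The middle component is $(1-\gamma/L)$-Lipschitz in $\vartheta$ and $1$-Lipschitz in $\theta$, and the averaging weights sum to one. Since $T$ is fixed, all compositions are $C$-Lipschitz. Lemma A.1 applies with $J=T(M+1)$, batch size $m/M\ge d$, and the vector $(a,0,0)$. It remains to identify the noiseless endpoint and $Mv^2$.

Put $\epsilon=e^{-cM_0}$, which is smaller than every power of $1/n$. The map $F$ is $(L/\gamma)$-Lipschitz, and $\|F(\theta_0)-\theta_0\|\le L/\gamma$. By induction on $t$, the noiseless parameter deployed in round $t$ is $\theta_t+O(\epsilon)$, and its inner iterates with $i\ge M_0$ are $\theta_{t+1}+O(\epsilon)$. The noiseless output is thus $\psi+O(\epsilon)$.

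Within round $t$, let $H_i,\Omega_i,\nabla_\theta S_i$ be evaluated along this noiseless path, and put $A_i=I-H_i/L$. For $i\ge M_0$ these matrices are within $O(\epsilon)$ of their values at $(\theta_t,\theta_{t+1})$. The derivative of the round's output with respect to $\vartheta_{i+1}$ is

$$
B_i=\frac1{M-M_0}\sum_{l=\max(i+1,M_0)}^{M-1}A_{l-1}\cdots A_{i+1}.
$$

We have $\|B_i\|\le C/M$ for all $i$. For $M_0\le i<M-M_0$, summing the geometric series gives $(M-M_0)B_i=LH^{-1}+O(\epsilon)$. Hence

$$
ML^{-2}\sum_iB_i\Omega_iB_i^\top=\Sigma_t+O(M_0/M).
$$

The derivative $D_i$ of $\vartheta_i$ with respect to the deployed parameter solves $D_{i+1}=A_iD_i-\nabla_\theta S_i/L$ with $D_0=I$. It is bounded, and for $i\ge2M_0$ it is within $O(\epsilon)$ of $-H^{-1}\nabla_\theta S=\nabla F(\theta_t)$. So the round has Jacobian $\nabla F(\theta_t)+O(M_0/M)$. Comparison with (2) gives $Mv^2=\sigma^2+O(\log^{-4}n)$.

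**Normal limit.** Take any sequence of problems in $\mathcal P_n^+$. For either algorithm, the predictable variation of $\sqrt mN/\sigma$ tends to one in $L^1$, and the sum of the fourth moments of its increments tends to zero. These two conditions imply convergence to $\mathcal N(0,1)$ (Hall and Heyde, 1980, Corollary 3.1). ∎

### A.3 Proof of Theorem 3.2

Apply Theorem 3.1 with $r=q$, along any sequence in $\mathcal P_n^+$. Since $q(1-\omega)>1/2$, the variables

$$
E_i=\frac{\sqrt{m_i}}\sigma\Big(Y_i-\psi-\sum_{l=1}^{q-1}b_lm_i^{-l}\Big)
$$

converge to $\mathcal N(0,1)$. They are independent and have bounded second moments.

Least squares algebra gives $\sqrt{n_{\rm eff}}(\widehat\psi-\psi)/\sigma=e^\top E$ and $\nu\widehat\sigma^2/\sigma^2=\|\Pi E\|^2$. Here $e$ is a deterministic unit vector, and $\Pi$ is a deterministic orthogonal projection of rank $\nu$ with $\Pi e=0$. Passing to subsequences on which $(e,\Pi)$ converges, the pair tends to independent $\mathcal N(0,1)$ and $\chi^2_\nu$ variables. Also, $\widehat\sigma/\sigma$ is uniformly integrable.

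It remains to show that $n_{\rm eff}/n\to1$. The weights $w$ minimize $\sum_iw_i^2/m_i$ subject to $\sum_iw_im_i^{-l}=\mathbf 1\{l=0\}$ for $0\le l<q$. Cauchy–Schwarz gives $n_{\rm eff}\le n$. The Lagrange weights on the first $q$ arms,

$$
w_i'=\prod_{j\le q,\ j\ne i}\frac{m_i}{m_i-m_j},
$$

are feasible. They satisfy $w_1'=1+O(1/\log n)$ and $w_i'=O(1/\log n)$ for $i\ge2$. Hence $1/n_{\rm eff}\le\{1+O(1/\log n)\}/n$. ∎

### A.4 Construction for the Lower Bounds

By a change of coordinates, take $\theta_0=0$ and $a=e_1$. Write $\theta=(\theta^{(1)},x)\in\mathbb R\times\mathbb R^p$ with $p=d-1$.

**Gaussian problems.** Let $F$ be a smooth map and $\Sigma\preceq I$ a covariance. Take $\ell(z;\vartheta)=\|z-\vartheta\|^2/2$, and let $\mathcal D(\theta)$ be the law of

$$
\theta+(Y-\theta)/\alpha,\qquad Y\sim\mathcal N(F(\theta),\Sigma),
$$

with $\alpha=1$ for RRM. For both algorithms the population update is $F$, we have $\Sigma_t=\Sigma$, and an observation is equivalent to $Y$. Assumption 2.1 holds for $L\ge L_0$ whenever $|F|_s\le1/2$ and $\|F(0)\|$ is bounded by a constant depending on $s$ and $T$.

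**A hidden chain.** Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals one on $(-\infty,1/4]$ and zero on $[1/2,\infty)$. Let $R\ge20$ be a constant. For $1\le t\le T-1$, put $R_t=R^{T-t}$ and draw independent $\Delta_t\sim\mathcal N(0,R_t^2I_p/p)$. Set $\mu_0=0$, $\mu_t=\Delta_1+\dots+\Delta_t$, and

$$
\Gamma_t(x)=\Delta_1+\sum_{j=1}^t\varphi\big(\|x-\mu_j\|^2/R_j^2\big)\Delta_{j+1},\qquad \Gamma=\Gamma_{T-2}.
$$

Call the chain *regular* if $0.9R_t\le\|\Delta_t\|\le1.1R_t$ for all $t$. This event has probability tending to one. On it, $\|\mu_t-\mu_j\|\le0.1R_j$ for $t\ge j$, and $\|\mu_t-\mu_j\|\ge0.8R_j$ for $t<j$. So the unit balls around the $\mu_t$ are disjoint, and

$$
\Gamma\equiv\mu_{t+1}\text{ near }\mu_t\quad(t\le T-2),\qquad \Gamma\equiv\mu_{T-1}\text{ near }\mu_{T-1}.
\tag{9}
$$

The derivatives of $x\mapsto\varphi(\|x\|^2)$ have operator norms bounded independently of $p$. On a regular chain, therefore, $|\Gamma|_s\le C_sT/R$. Fix $R$ so that this is at most $1/8$.

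### A.5 Proof of Theorem 4.1

For the upper bound, use $k$ runs with $m_i=im_1$ and $m_1\sim n/k^2$, rounded down. Combine them with the bounded weights $\prod_{j\ne i}i/(i-j)$. These sum to one and cancel the bias terms in Theorem 3.1 with $r=k$. Since $\sigma\le C$, the bound follows.

For the lower bound, let $h_1,\dots,h_{T-1}$ be polynomials of degree at most $k$. Their coefficients, collected in $\beta$, are independent $\mathcal N(0,c_0^2)$. Take $\Sigma=I$ and

$$
F(\theta)=\Big(\frac{\theta^{(1)}}4+\sum_{t=1}^{T-1}(\varphi h_t)\big(\|x-\mu_t\|^2\big),\ \Gamma(x)\Big).
$$

For a small constant $c_0$, with probability at least $0.9$ the chain is regular and $|F|_s\le1/2$. The problem then lies in $\mathcal P_n$, and by (9) its target equals

$$
\psi^\circ=\sum_{t=1}^{T-1}4^{-(T-1-t)}h_t(0)=:w^\top\beta .
$$

**Step 1: every deployment misses every $\mu_t$.** Fix $t$, and let $X$ be the $x$-component of one deployment. Split $\Delta_t=\Delta_t'+\zeta$ into independent Gaussians with $\zeta\sim\mathcal N(0,I_p/n)$. Put $\Delta_j'=\Delta_j$ for $j\ne t$, and let $F'$ be built from $(\beta,\Delta')$. Since the cutoffs are bounded and Lipschitz,

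$$
\sup_\theta\|F(\theta)-F'(\theta)\|\le C\Big(1+\|\beta\|+\sum_j\|\Delta_j'\|\Big)\|\zeta\| .
$$

The design uses at most $Cn$ observations, and $F'$ does not depend on $\zeta$. The chain rule for Kullback–Leibler divergence therefore bounds the conditional mutual information by

$$
\mathrm I(\zeta;\text{data}\mid\beta,\Delta')\le Cn\,\mathbb E\sup_\theta\|F-F'\|^2\le Cp .
$$

For $c_1<1/e$, any ball of squared radius $c_1p/n$ has $\zeta$-probability at most $\mathbb P(\chi_p^2\le c_1p)\le(ec_1)^{p/2}$. Fano's inequality bounds a success probability by $(\mathrm I+\log2)/\log(1/\pi_0)$ when every fixed guess succeeds with probability at most $\pi_0$ (Duchi and Wainwright, 2013). Thus

$$
\mathbb P\big(\|X-\mu_t\|^2\le c_1p/n\big)\le\frac{Cp+\log2}{(p/2)\log(1/(ec_1))},
$$

which is as small as we wish if $c_1$ is small.

The opening deployments are independent of the chain. With probability tending to one, they lie outside the unit balls around $\mu_1,\dots,\mu_{T-1}$. Hence, with probability at least $0.9$, some one of these $T-1$ disjoint balls contains at most $k=\lfloor K/(T-1)\rfloor$ deployments, and their squared distances $r_i$ from its center $\mu_t$ are at least $c_1p/n$.

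**Step 2: the posterior variance.** Reveal the chain. The observations are then linear in $\beta$ with Gaussian noise. Adaptive choices contribute no factor involving $\beta$ to the likelihood. So the posterior is Gaussian, with precision

$$
\mathcal Q=c_0^{-2}I+\sum_in_iv_iv_i^\top .
$$

Here $n_i\le n$ is the batch size of deployment $i$, and $v_i^\top\beta$ is the part of its mean that depends on $\beta$. For every $z\neq0$,

$$
\operatorname{Var}(\psi^\circ\mid\text{chain, data})=w^\top\mathcal Q^{-1}w\ge(w^\top z)^2/(z^\top\mathcal Qz).
$$

On the event from Step 1, let $z$ hold the coefficients of $\prod_i(r-r_i)$ in block $t$ and zeros elsewhere. Then $v_i^\top z=0$ for every deployment, $\|z\|\le2^k$, and $|w^\top z|\ge c(d/n)^k$. The posterior variance is thus at least $c(d/n)^{2k}$. Taking the constant polynomial instead shows that it is at least $c/n$.

For small $c$, the posterior probability that $\psi^\circ$ lies within $c\{n^{-1/2}+(d/n)^k\}$ of $\widetilde\psi$ is therefore at most $0.1$. After discarding the two exceptional events, the problem lies in $\mathcal P_n$ and the estimator fails with probability at least $0.7$. ∎

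### A.6 Proof of Theorem 4.2

Theorem 3.2 gives the upper bound. The lower bound rests on a dichotomy. Either the deployments are too degenerate to permit extrapolation, or the unknown bias can absorb $q$ of the observations. Write $\|P\|$ for the Euclidean norm of the coefficients of a polynomial.

**Lemma A.2.** Let $q\ge2$ and $\epsilon,r_*>0$. Let $r_1,\dots,r_{k'}\in[r_*,1]$ have maximum $\bar r$. One of the following holds, with $C$ depending only on $q$.

(i) Some $P$ of degree less than $q$ has $P(0)=1$, $\max_i|P(r_i)|\le\epsilon$, and $\|P\|\le Cr_*^{1-q}$.

(ii) There are $q$ distinct nodes among the $r_i$ at which any values in $[-1,1]$ are interpolated by a polynomial of degree less than $q$ and norm at most $C/(\epsilon\bar rr_*^{q-2})$.

*Proof.* Choose nodes in Leja order. Put $z_1=\bar r$, $P_j(r)=\prod_{l\le j}(r-z_l)$ and $D_j=\max_i|P_j(r_i)|$, and let $z_{j+1}$ attain this maximum. Then $1=D_0\ge D_1\ge\cdots$, and $|P_{q-1}(0)|\ge\bar rr_*^{q-2}$.

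If $D_{q-1}\le\epsilon|P_{q-1}(0)|$, then $P_{q-1}/P_{q-1}(0)$ satisfies (i).

Otherwise $z_1,\dots,z_q$ are distinct. Interpolate at them by subtracting, for $j=0,\dots,q-1$, the multiple of $P_j$ that makes the residual vanish at $z_{j+1}$. Each step at most doubles the largest residual, so the $j$th multiplier is at most $2^j/D_j$ in absolute value. Since $D_j\ge D_{q-1}>\epsilon\bar rr_*^{q-2}$, (ii) follows. ∎

**Step 1: the prior.** Put $\tau_0=1/\log n$ and $\lambda=\log\log n$. Draw the following independently of each other and of the chain:

- a polynomial $h$ with coefficients $\beta=(\beta_0,\dots,\beta_{q-1})$ uniform on $[-c_0,c_0]^q$;
- a vector $g\sim\mathcal N(0,I_p/p)$;
- a scale $\tau\in[\lambda\tau_0,\lambda^2\tau_0]$ with $\log\tau$ uniform.

With $\mu=\mu_{T-1}$, take $\Sigma=\operatorname{diag}(\tau_0^2,I_p)$ and

$$
F(\theta)=\Big(\varphi(\|x-\mu\|^2)\big\{h(\|x-\mu\|^2)+\tau g^\top(x-\mu)\big\},\ \Gamma(x)\Big).
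\tag{10}
$$

For small $c_0$, with probability tending to one the chain is regular and $|F|_s\le1/2$. Then $\nabla F(\theta_t)=0$ for $t\le T-2$ by (9), so

$$
\psi=\beta_0,\qquad \sigma^2=\tau^2\|g\|^2+\tau_0^2 .
$$

The problem lies in $\mathcal P_n^+$, and $\sigma/\tau\to1$ in probability.

For constants $B\ge A>0$, define $U=\sqrt n|I|/\tau$ and the bounded loss

$$
\mathcal L=\min(U,B)+A\,\mathbf 1\{\beta_0\notin I\}.
$$

Averaging over the prior shows that every honest procedure satisfies

$$
\sup_{\mathcal P_n^+}\frac{\sqrt n}\sigma\mathbb E|I|\ \ge\ \mathbb E\mathcal L-A\delta-o(1).
\tag{11}
$$

Since $\mathcal L$ is bounded, we may change the joint law by $o(1)$ in total variation when bounding $\mathbb E\mathcal L$.

**Step 2: only the last round can probe $\mu$.** In each round $t\le T-2$, replace $F$ by $(0,\Gamma_t)$. In this modified experiment, the $x$-component $X$ of a deployment in round $t$ is independent of $\Delta_{t+1},\dots,\Delta_{T-1}$. A centered ball has the largest Gaussian measure among its translates, so for $j>t$,

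$$
\mathbb P\big(\|X-\mu_j\|^2\le R_j^2/2\big)\le\mathbb P(\chi_p^2\le p/2)\to0 .
$$

Outside these events, $F$ and its replacement agree at every deployment. The two experiments can thus be coupled to coincide with probability tending to one. We work in the modified one.

Let $\mathcal F$ be generated by $\Delta_1,\dots,\Delta_{T-2}$, the data before the last round, and all of the design's choices. These include the $x$-components $X_1,\dots,X_k$ of its final deployments. So far $\Delta_{T-1}$ has entered only in round $T-2$. It did so through at most $n$ observations with unit Gaussian noise, each time with a known coefficient in $[0,1]$. Therefore

$$
\mu\mid\mathcal F\sim\mathcal N(\bar\mu,vI_p),\qquad v\ge1/(n+p).
$$

Let $\Pi$ project onto the orthogonal complement of $\operatorname{span}\{X_i-\bar\mu\}$. Its rank is at least $p-k$. The vector $u=\Pi(X_i-\mu)$ is the same for all $i$, and with probability tending to one,

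$$
\|u\|^2\ge(1-o(1))\,p/n,\qquad r_i:=\|X_i-\mu\|^2\ge r_*:=p/(2n).
\tag{12}
$$

Condition on $\mathcal F$ and $\mu$ satisfying (12), and reveal them. The variables $(\beta,g,\tau)$ still have their prior law. All bounds below are uniform in the conditioning.

Arms with $r_i>1$ carry no information about these variables. Index the others by $i\le k'$, where $k'\le k$. Their data can be simulated, by rescaling, adding noise and using sufficiency of the sample mean, from

$$
y_i=h(r_i)+e_i,\qquad e_i=\tau g^\top(X_i-\mu)+\frac{\tau_0}{\sqrt n}\zeta_i ,
$$

where the $\zeta_i$ are independent standard normals. So $I$ is a randomized function of $y$.

By (1), $(q-1)(1-\omega)\le1/2$, and hence

$$
r_*^{1-q}\le C\sqrt n .
\tag{13}
$$

Apply Lemma A.2 with $\epsilon=\lambda^{-4}$. If $k'=0$, use case (i) with $P=1$. If $q=1$ and $k'\ge1$, use case (ii) with any single node.

**Step 3: in case (i), short intervals fail to cover.** Let $z$ be independent and uniform on $[-z_0,z_0]$, where $z_0=\lambda^3\tau_0/\sqrt n$. Replace $h$ by $h+zP$. By (13), this changes the prior by at most $Cz_0\|P\|\le C\lambda^3\tau_0=o(1)$ in total variation. The target becomes $\beta_0+z$.

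Each $y_i$ shifts by at most $z_0\epsilon=\lambda^{-1}\tau_0/\sqrt n$, a vanishing fraction of its noise level. Deleting these shifts changes the law by another $o(1)$. Now $z$ is independent of $(I,\beta,\tau)$, so

$$
\mathbb P(\beta_0+z\in I,\ U\le B)\le\frac{B\lambda^2\tau_0/\sqrt n}{2z_0}=\frac B{2\lambda}.
$$

Thus $\mathbb E\mathcal L\ge A-o(1)$ in case (i).

**Step 4: in case (ii), only $k-q$ degrees of freedom remain.** Let $P_e$ be the polynomial of degree less than $q$ that interpolates $e$ at the selected nodes. We have $\max_i|e_i|=O_P(\lambda^2\tau_0\sqrt{\bar r/p})$. For $q=1$ this gives $\|P_e\|=o_P(1)$. For $q\ge2$, use $\sqrt{\bar r/p}\le(\bar r/r_*)/\sqrt n$, Lemma A.2 and (13) to get

$$
\|P_e\|=O_P\big(\lambda^6\tau_0n^{-1/2}r_*^{1-q}\big)=o_P(1).
$$

A uniform law on a fixed cube changes by $o(1)$ under an $o(1)$ translation. We may therefore assume that the coefficients of $\widetilde h=h+P_e$ are uniform on the cube and independent of $(g,\tau,\zeta)$.

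Define $(\mathcal Re)_i=e_i-P_e(r_i)$. The linear map $\mathcal R$ kills constant vectors and has rank at most $\nu=k-q$. Write $e_i=W+e_i'$ with $W=\tau g^\top u$. Then

$$
y_i=\widetilde h(r_i)+(\mathcal Re')_i,\qquad \beta_0=\widetilde h(0)-P_{e'}(0)-W .
$$

The variable $W$ depends on $g$ through $\Pi g$, while $e'$ depends on $g$ through $g-\Pi g$. Given $\tau$, it follows that $W$ is Gaussian and independent of $(\widetilde h,e',I)$. By (12), its standard deviation is at least $(1-o(1))\tau/\sqrt n$. Hence

$$
\mathbb E\mathcal L\ge\mathbb E\big[\min(U,B)+2A\bar\Phi(U/2)\big]-o(1).
\tag{14}
$$

Finally, $\tau$ enters $y$ only through a known linear image of $\tau g$ of rank at most $\nu$. So $y$ can be simulated from $\nu$ independent $\mathcal N(0,\tau^2)$ variables, without knowledge of $\tau$.

**Step 5: the scale problem for $\nu\ge1$.** The root mean square $Y=\tau Q$ of these $\nu$ variables is sufficient for $\tau$. In (14) we may thus write $U=2cQ$, where $c=\sqrt n|I|/(2Y)$ is a randomized function of $Y$.

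Given $Q$, the variable $\log Y$ is uniform on a fixed interval of length $\log\lambda$, translated by $\log Q$. So the law of $(Y,Q)$ is within $\mathbb E\min(1,|\log Q|/\log\lambda)=o(1)$ of a product law with the same $Q$-marginal. It follows that

$$
\mathbb E\mathcal L\ge\inf_{c\in[0,\infty]}f_B(c)-o(1),\qquad f_B(c)=\mathbb E\big[\min(2cQ,B)+2A\bar\Phi(cQ)\big].
$$

Since $f_B(0)=A$, this bound also holds in case (i). It therefore holds unconditionally.

As $B\to\infty$, the functions $f_B$ increase to

$$
f(c)=2c\,\mathbb EQ+A\,\mathbb P(|t_\nu|>c).
$$

They are continuous on the compact set $[0,\infty]$, so $\inf f_B\to\inf f$. Choose $A$ equal to $\mathbb EQ$ divided by the $t_\nu$ density at $t_{\nu,1-\delta/2}$. This density decreases on $[0,\infty)$, so $f$ is convex and is minimized at $t_{\nu,1-\delta/2}$. Its minimum is $\kappa_\nu+A\delta$. By (11), the limit inferior of the normalized length is at least $\kappa_\nu$.

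**Step 6: the case $k\le q$.** Case (ii) can occur only if $\nu=0$, and then $I$ is independent of $\tau$. For fixed $\eta\in(0,B)$,

$$
\mathbb P(\eta\le U\le B)\le\frac{\log(B/\eta)}{\log\lambda}\to0 .
$$

By (14), $\mathbb E\mathcal L\ge2A\bar\Phi(\eta/2)-o(1)$. Letting $\eta\to0$ and including case (i) gives $\liminf\mathbb E\mathcal L\ge A$. By (11), the limit inferior of the normalized length is at least $A(1-\delta)$. Since $A$ is arbitrary, it is infinite. ∎

### A.7 Remaining Proofs

**Proof of Corollary 4.3.** In (a), the two targets differ by $o(\sigma/\sqrt n)$, so the limit in Section A.3 gives the upper bound. On a regular chain, the map (10) fixes $\theta_T=(\beta_0,\mu)$. The hard problems therefore have $\theta_{\rm PS}=\theta_T$, and the lower bound is unchanged.

In (b), all compositions of $F$ are $1$-Lipschitz. Lemma A.1 applies with $J=T$ and $v^2=\sigma^2$, and it loses only powers of $\log n$. The arguments of Sections A.2 and A.3 then apply. Finally, $\|\theta_T-\theta_{\rm PS}\|\le\rho^T\alpha L/(1-\rho)=o(\sigma/\sqrt n)$. ∎

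**Proof of Corollary 4.4.** Use the procedure of Section 3.2 with $k=q+\nu$, but deploy only the parameter $\theta$ of the first run. For each other run $i$, with current parameter $\theta'$, set aside $\lceil2Bm_i\rceil$ of the round's observations. Accept each with probability $B^{-1}d\mathcal D(\theta')/d\mathcal D(\theta)$, and give the first $m_i$ accepted observations to that run. The first run retains $n-O(n/\log n)$ observations.

With an unlimited supply of proposals, this would reproduce exactly the law of $k$ independent runs. By Chernoff's bound, the finite supply suffices with probability tending to one. If it does not, output an interval of length zero. Coverage and expected length then follow from Section A.3, including its uniform integrability. ∎

**Proof of Proposition 2.2.** The vector $\xi$ is the centered version of $\varrho'(Z,\vartheta^\top X)X$. The $b$th raw moment of the latter is

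$$
\mathbb E\big[c_b(X,\theta^\top X,\vartheta^\top X)X^{\otimes b}\big],
$$

where $c_b$ and its derivatives up to order $s$ in the last two arguments are bounded. Each differentiation in a unit direction contributes a linear form in $X$ of norm at most one.

Jensen's inequality gives $\mathbb E\|X\|^{2s}\le C_0d^s$. By Hölder's inequality, the raw moment and its derivatives have projective norm at most $Cd^{b/2}$. They are bounded by $C$ when tested against $b$ unit vectors.

Central moments are finite linear combinations of tensor products of raw moments, so they obey the same bounds. This gives (b), (c) and the bounds on $S$. Convexity of $\varrho$ gives $H\succeq\gamma I$. ∎
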